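\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\enc}{\mathrm{enc}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\T}{\mathcal T}

\title{The Encoding Complexity of Network Multicast:\\ Undirected and Cyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
The encoding complexity of a multicast network is the least number of nodes that must encode in order to deliver $h$ symbols to each of $k$ sinks. For undirected networks in which each unit-capacity link is used in one direction, we show that it is at most $h^3\binom{k+1}{3}$, and that its worst case is $\Theta(k)$ for every fixed $h\geq 2$. For directed networks that can be made acyclic by deleting $B$ links, we show that the worst case is $\Theta(k+B)$ for every fixed $h\geq 2$, whereas the bound of Langberg, Sprintson and Bruck has order $(B+1)k^2$. The constants in our two linear bounds are doubly exponential in $h$.
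\end{abstract}

\section{Introduction}

A {\em multicast network} $\mathcal N=(V,E,s,T)$ consists of a finite loopless multigraph $(V,E)$, a source $s$ and a set of sinks $T=\{t_1,t_2,\dots,t_k\}$. Each link has unit capacity and may be either directed or undirected. A {\em rate-$h$ system} is a family $\mathbf P=\cup_{j=1}^k\mathbf P_{t_j}$, where $\mathbf P_{t_j}$ consists of $h$ link-disjoint $s$-$t_j$ trails. The trails must follow the directed links forwards, and no undirected link may be traversed by $\mathbf P$ in both directions. Throughout the paper, $h,k\geq 2$, and every network is assumed to have a rate-$h$ system.

A node other than $s$ is an {\em encoding node} of $\mathbf P$ if two trails enter it by different links and then leave it by the same link. A rate-$h$ system supports a linear multicast code of rate $h$, convolutional if there are cycles, in which the remaining intermediate nodes only copy and forward symbols~\cite{KM03}. The {\em encoding complexity} $\enc_h(\mathcal N)$ is the least number of encoding nodes of a rate-$h$ system. We write $B(\mathcal N)$ for the least number of links whose deletion leaves no traversable cycle containing a directed link. So $B(\mathcal N)$ is the size of a minimum feedback arc set if $\mathcal N$ is directed, and it is $0$ if $\mathcal N$ is undirected.

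Langberg, Sprintson and Bruck~\cite{LSB06} proved that $\enc_h(\mathcal N)\leq h^3k^2$ for directed acyclic networks, and that
\begin{equation}\label{eq-lsb}
\enc_h(\mathcal N)\leq (2B(\mathcal N)+1)h^3k^2
\end{equation}
for all directed networks. Their examples grow only linearly in $k$ and in $B(\mathcal N)$. In the acyclic case, the worst case is $k-1$ for $h=2$~\cite{FS06}, and it is at least $(h-1)^2$ for $k=2$~\cite{XSH12}; see also~\cite{Han08}. Further upper bounds are asserted in~\cite{GLLY10} and are not used here. Cai and Han~\cite{CH20} characterized the {\em stable} acyclic networks, in which the paths are unique, and listed the ways in which two groups of three paths can merge in them. Their goal was the Langberg-M\'edard conjecture on routing in the underlying undirected network, which has since been proved~\cite{CHYZ26,LLL26}.

Much less is known about the structure of networks whose links are undirected from the outset. Such a network must first be oriented, and the orientation may have many cycles, so (\ref{eq-lsb}) by itself gives no bound in terms of $h$ and $k$. Finding the orientation is the Steiner rooted orientation problem of Kir\'aly and Lau~\cite{KL08}. B\'erczi, H\"orsch, Imolay and Schwarcz~\cite{BHIS25} proved it fixed-parameter tractable by bounding the size of minimal instances by a function of $h$ and $k$. We know of no earlier polynomial bound.

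In this paper, we determine the order of growth in $k$ and $B$ at every fixed rate. Put
\begin{equation}\label{eq-d}
\ell_0:=64h^{3h+7},\qquad d:=\ell_0^{\,5^{3h}}.
\end{equation}
We prove that every multicast network, whether directed, undirected or mixed, satisfies
$$
\enc_h(\mathcal N)\leq d^2k+d\,B(\mathcal N)
$$
(Theorem~\ref{thm-linear}). For fixed $h$, this replaces the product in (\ref{eq-lsb}) by a sum, and it is tight up to a constant factor for both undirected and directed networks (Corollary~\ref{cor-tight}). Since $d$ is very large, we also prove a bound that is polynomial in all the parameters, which equals $h^3\binom{k+1}{3}$ for undirected networks (Theorem~\ref{thm-poly}).

The idea is as follows. A minimal network with many sinks need not be stable, but each of its arcs lies in a minimum cut for some sink. We show that if the mergings far outnumber the sinks, then a constant fraction of them lie on pairs of paths running in opposite directions. These pairs give many cycles with bounded overlap. Cycles through directed links force $B(\mathcal N)$ to be large. The other cycles can be reversed, which puts the third link at many mergings into a minimum cut as well. This would produce three pairwise opposite orders, which is impossible.

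The rest of the paper has five sections. Section 2 reduces the problem to digraphs of degree three and collects some facts on cuts. Section 3 arranges the arcs entering the mergings into forests, and Section 4 compares these forests. The bounds and the matching examples appear in Section 5, and open questions in Section 6.

\section{Preliminaries}

The only outside results used in the proofs are Menger's theorem and the integrality of circulation polytopes with integer capacities; see~\cite{Sch03}. We write $[h]=\{1,2,\dots,h\}$.

\subsection{Reduced Digraphs}

\begin{defn}[Reduced Digraph]
Let $D$ be a digraph with a source $s$ of in-degree $0$ and out-degree $h$, and with sinks $t_1,\dots,t_k$ of in-degree $h$ and out-degree $0$, in which every other vertex has degree $2$ or $3$. We call $D$ {\em reduced} if it has $h$ arc-disjoint $s$-$t_j$ paths for every $j$, and deleting any arc destroys this property. A {\em merging} is a vertex of in-degree $2$ other than a sink.
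\end{defn}

Let $U$ be the set of vertices of $D$ other than $s$. For $X\subseteq U$, let $\rho(X)$ be the number of arcs entering $X$. Then
\begin{align}
\rho(X)&=\sum_{v\in X}\deg^-(v)-\#\{\text{arcs with both ends in }X\},\label{eq-rho}\\
\rho(X)+\rho(Y)&=\rho(X\cap Y)+\rho(X\cup Y)+\delta(X,Y),\label{eq-sub}
\end{align}
where $\delta(X,Y)$ counts the arcs between $X\setminus Y$ and $Y\setminus X$ in either direction.

A {\em reorientation} of $D$ is obtained by reversing a possibly empty family of arc-disjoint directed cycles. It has the same in-degrees as $D$, hence the same mergings and, by (\ref{eq-rho}), the same function $\rho$. By Menger's theorem, it still has $h$ arc-disjoint paths to each sink. We call it {\em admissible} if it is reduced.

The following lemma adapts the degree reduction of~\cite{LSB06}.

\begin{lem}\label{lem-reduce}
For any multicast network $\mathcal N$, there exist a reduced digraph $D$ with $k$ sinks and at least $\enc_h(\mathcal N)$ mergings, and a set $\Phi$ of at most $B(\mathcal N)$ arcs, such that every reorientation of $D$ that reverses no arc of $\Phi$ is admissible.
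\end{lem}

\begin{proof}
Fix a rate-$h$ system, discard the unused links, and temporarily direct the others as they are used. Add a new source with $h$ directed links to $s$ and, for each $j$, a new sink with $h$ directed links from $t_j$.

Replace each old node by the following gadget. Each entering link feeds a binary out-tree, each leaving link is fed by a binary in-tree, and each out-tree is joined to each in-tree by a link between two leaves reserved for that pair. The trails become arc-disjoint paths. Now regard the gadget links as undirected, and give the old links their original status. Choose a minimal set of links that can be oriented, respecting the directed links, so as to contain $h$ arc-disjoint paths from the new source to each new sink. Let $D$ be such an orientation, with isolated vertices removed. Then $D$ is reduced.

Contracting the gadgets turns the paths of $D$ into a rate-$h$ system of $\mathcal N$. If two paths enter a gadget by different links and leave it by the same link, then the gadget contains a merging. Hence $D$ has at least $\enc_h(\mathcal N)$ mergings.

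Take a set of links attaining $B(\mathcal N)$, and let $\Phi$ consist of those that survive in $D$. A directed cycle of $D$ avoiding $\Phi$ contracts to a closed trail of $\mathcal N$ avoiding that set, so it contains no directed link. Reversing such cycles gives another permitted orientation of the same minimal set of links, which is therefore reduced.
\end{proof}

From now until the end of Section 4, $D$ is a fixed reduced digraph.

\subsection{Closed Sets}

\begin{defn}[Closed Set, Critical Arc]
A set $Y\subseteq U$ is {\em closed} if $\rho(X)\geq\rho(Y)$ whenever $Y\subseteq X\subseteq U$. In this case, we call $\rho(Y)$ its {\em rank} and put
$$
\T(Y):=\{X: Y\subseteq X\subseteq U,\ \rho(X)=\rho(Y)\}.
$$
An arc is {\em critical} for $Y$ if it enters some member of $\T(Y)$.
\end{defn}

The members of $\T(Y)$ are closed. Since $\rho(U)=h$ and every vertex is reachable from $s$, a non-empty closed set has rank in $[h]$. By Menger's theorem, each $\{t_j\}$ is closed, and every arc of a reduced digraph is critical for some $\{t_j\}$. The closed sets are the same in all reorientations.

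\begin{lem}\label{lem-closed}
The following statements hold.
\begin{description}
\item[$1)$] An intersection of closed sets is closed. The smallest closed set $\cl(Z)$ containing a set $Z\subseteq U$ has rank $\min\{\rho(X):Z\subseteq X\subseteq U\}$.
\item[$2)$] If $Y$ is closed and $X,X'\in\T(Y)$, then $X\cap X',\,X\cup X'\in\T(Y)$ and $\delta(X,X')=0$.
\item[$3)$] One can choose, for each non-empty closed set $Y$, a family $L(Y)$ of $\rho(Y)$ arc-disjoint paths from $s$ to $Y$ with the following property. For every $X\in\T(Y)$, these paths use all the arcs entering $X$, none of them leaves $X$, and stopping them when they enter $X$ gives $L(X)$.
\end{description}
\end{lem}

\begin{proof}
$1)$ If $X$ is closed, then (\ref{eq-sub}) gives $\rho(X\cap Z)\leq\rho(Z)$ for every $Z$. So for closed $X,Y$ and $Z\supseteq X\cap Y$,
$$
\rho(X\cap Y)=\rho(X\cap Y\cap Z)\leq\rho(Y\cap Z)\leq\rho(Z).
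$$
For the second claim, a superset of $Z$ that minimizes $\rho$ is closed. It therefore contains $\cl(Z)$, and its rank is at least that of $\cl(Z)$.

$2)$ Both $X\cap X'$ and $X\cup X'$ contain $Y$, so this follows from (\ref{eq-sub}).

$3)$ By Menger's theorem, there are $\rho(Y)$ arc-disjoint paths from $s$ that meet $Y$ exactly in their last vertices. Weight the arcs by distinct powers of $2$, and let $L(Y)$ be such a family of least weight. It is unique, because interior vertices have degree at most $3$ and so the arcs determine the paths. Each path must enter $X$, and only $\rho(Y)$ arcs do so. Hence each path enters $X$ once and stays there. If the initial parts did not form $L(X)$, replacing them by $L(X)$ would lower the weight.
\end{proof}

The next lemma prevents two families of cuts from passing through many mergings in the same order.

\begin{lem}\label{lem-drop}
Let $X,X'$ be closed sets containing a merging $u$. Let $a,a'$ be different links at $u$, and suppose that the other end of $a$ is outside $X$ and the other end of $a'$ is outside $X'$. Then $\rho(Z\cap Z')<\rho(X\cap X')$ for all closed sets $Z\subseteq X-u$ and $Z'\subseteq X'-u$.
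\end{lem}

\begin{proof}
The vertex $u$ has in-degree $2$, and at most one link joins it to the rest of $X\cap X'$. By (\ref{eq-rho}), $\rho((X\cap X')-u)<\rho(X\cap X')$. Finally, $Z\cap Z'$ is a closed subset of $(X\cap X')-u$.
\end{proof}

\section{Structure of Critical Arcs}

We first show that the critical arcs leading to a given vertex are accounted for by a bounded number of closed sets, however many sinks there are. The branching in the proof is modelled on the enumeration of important separators~\cite{Marx06}.

\begin{lem}\label{lem-few}
For each $z\in U$, there is a family $\mathcal Y(z)$ of at most $h^h$ closed sets with the following property. Suppose that an arc $e=[p,v]$ enters a closed set $X$, and that $X$ contains a directed path from $v$ to $z$. Then $e$ is critical for some $Y\in\mathcal Y(z)$ such that either $\rho(Y)<\rho(X)$, or $e$ enters a member of $\T(X)\cap\T(Y)$.
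\end{lem}

\begin{proof}
We construct closed sets $Y_i\subseteq X_i$ such that $z\in Y_i$, $X_i\in\T(X)$ and $e$ enters $X_i$. Start with $Y_1=\cl(\{z\})$ and $X_1=X$.

Let $\overline Y$ be the largest member of $\T(Y_i)$. Since $Y_i$ and $X_i$ are closed, we have $\rho(X_i\cap\overline Y)\geq\rho(\overline Y)$ and $\rho(X_i\cup\overline Y)\geq\rho(X_i)$. By (\ref{eq-sub}), both are equalities and $\delta(X_i,\overline Y)=0$. There are two cases.
\begin{description}
\item[$1)$] $v\in\overline Y$. Then $e$ enters $X_i\cap\overline Y\in\T(Y_i)$, and we stop with $Y=Y_i$. We have $\rho(Y)\leq\rho(X_i)=\rho(X)$, and equality gives $X_i\in\T(X)\cap\T(Y)$.
\item[$2)$] $v\notin\overline Y$. Since $\delta(X_i,\overline Y)=0$, also $p\notin\overline Y$. So $e$ enters $X_{i+1}:=X_i\cup\overline Y\in\T(X)$. The path from $v$ to $z$ has an arc entering $\overline Y$, say with tail $y\in X$. Put $Y_{i+1}:=\cl(\overline Y\cup\{y\})\subseteq X_{i+1}$. The maximality of $\overline Y$ gives $\rho(Y_{i+1})>\rho(Y_i)$.
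\end{description}
The ranks lie in $[h]$, so the process stops with $i\leq h$. The set $Y_1$ depends only on $z$. Given $Y_i$, there are at most $h$ possibilities for $y$, and hence for $Y_{i+1}$. So at most $1+h+\dots+h^{h-1}\leq h^h$ sets occur over all choices of $e$ and $X$.
\end{proof}

\subsection{Homogeneous Markings}

Our next aim is to make the alternative $\rho(Y)<\rho(X)$ in Lemma~\ref{lem-few} rare.

\begin{defn}[Marking]
A {\em marking} of a set $R$ of mergings consists of an admissible reorientation of $D$ and, for each $v\in R$, an arc $e_v$ of that reorientation with head $v$. Markings are {\em disjoint} if they select different links at each $v\in R$. A family of closed sets {\em covers} a marking if every $e_v$ is critical for some member of the family. A marking is {\em $\ell$-homogeneous} if, for some $j\in[h]$,
\begin{description}
\item[$1)$] it is covered by at most $|R|/\ell^4$ closed sets of rank at most $j$;
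\item[$2)$] for each closed set of rank less than $j$, fewer than $\ell$ of the arcs $e_v$ are critical.
\end{description}
\end{defn}

\begin{lem}\label{lem-homog}
Suppose that $r\leq 3$ markings are given on a set $R$ with $|R|\geq dk$. Then there exist $R^*\subseteq R$ with $|R^*|\geq 6^{-3h}|R|$ and an integer $\ell$ with $\ell_0\leq\ell\leq d^{1/5}$ such that the restrictions of all $r$ markings to $R^*$ are $\ell$-homogeneous.
\end{lem}

\begin{proof}
Put $d_m=\ell_0^{\,5^{3h-m}}$ for $0\leq m\leq 3h$. At stage $m$, we have a set $R_m\subseteq R$ with $|R_m|\geq6^{-m}|R|$ and integers $j_1,\dots,j_r\leq h$ with sum $rh-m$. The $i$-th marking of $R_m$ is covered by at most $|R_m|/d_m$ closed sets of rank at most $j_i$. At stage $0$, we take $R_0=R$ and use the $k$ sinks.

A set of rank $0$ has no critical arc. So every $j_i$ is positive, and $m<3h$. Put $\ell=d_{m+1}$, so that $d_m=\ell^5$. As long as possible, choose an index $i$ and a closed set of rank less than $j_i$ for which at least $\ell$ remaining arcs of the $i$-th marking are critical. Remove the heads of these arcs from $R_m$ and charge them to $i$.

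If at least half of $R_m$ remains, let $R^*$ be the remainder. Condition $2)$ holds by construction, and condition $1)$ holds since $|R_m|/\ell^5\leq|R^*|/\ell^4$.

Otherwise, some $i$ is charged with at least $|R_m|/6$ mergings. Let these form $R_{m+1}$. Their $i$-th marking is covered by at most $|R_{m+1}|/\ell$ sets of rank at most $j_i-1$. Each other marking keeps its cover, of size at most $|R_m|/\ell^5\leq|R_{m+1}|/\ell$. So we decrease $j_i$ by one and pass to stage $m+1$. Since $m<3h$ at every stage, the process terminates.
\end{proof}

\subsection{The Forest of a Marking}

A {\em forest order} is a strict partial order $\prec$ in which, for each $v$, the {\em ancestors} $u\prec v$ form a chain. Separating each element that has at least two children from all of its children splits the forest into chains, called {\em segments}. A forest with $n$ leaves has at most $2n$ segments. Note that a descendant of an element of a segment is comparable with every element of that segment.

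In the next lemma, arcs and paths refer to the reorientation of the marking.

\begin{lem}\label{lem-forest}
Consider an $\ell$-homogeneous marking of $R$ with $\ell\geq h$, and put $c=h^h\ell$. There exist closed sets $X_v$ entered by $e_v$, for $v\in R$, and a forest order $\prec$ on $R$ with at most $2h|R|/\ell^4$ segments, such that the following hold. For a segment $S$ with first element $w$, write $X_S=X_w$, and let $F_S$ be the set of vertices reachable from $w$ within $X_S$.
\begin{description}
\item[$1)$] If $u\prec v$, then $X_v\subseteq X_u-u$.
\item[$2)$] The elements of each segment $S$ lie, in order, on a directed path $P_S$ within $F_S$.
\item[$3)$] For each vertex $z$, the union of the segments $S$ with $z\in F_S$ is a union of at most $c$ chains.
\item[$4)$] Each vertex lies on at most $c$ of the paths $P_S$.
\end{description}
\end{lem}

\begin{proof}
For each $v\in R$, choose a set $Y_v$ of the cover for which $e_v$ is critical. Let $X_v$ be the largest member of $\T(Y_v)$ entered by $e_v$. Then
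\begin{equation}\label{eq-max}
X_v\text{ is the only member of }\T(X_v)\text{ entered by }e_v.
\end{equation}
Let $\pi_v$ be the path of $L(X_v)$ ending with $e_v$. For $u\neq v$, define $u\prec v$ if $X_u\in\T(X_v)$ and $e_u$ lies on $\pi_v$.

A {\em track} is a pair $(Y,\pi)$ with $Y$ closed and $\pi\in L(Y)$. Its {\em members} are the $v\in R$ such that $X_v\in\T(Y)$ and $e_v$ lies on $\pi$. We claim that the ancestors of a member $v$ are exactly the members that come before it on $\pi$.

By Lemma~\ref{lem-closed}, $\pi_v$ is the initial part of $\pi$, and it meets $X_v$ only in $v$. Every ancestor of $v$ is thus an earlier member. Conversely, let $u$ be an earlier member. Neither end of $e_u$ lies in $X_v$, so $e_u$ enters $X_u\cup X_v\in\T(Y)$. By (\ref{eq-max}), this union is $X_u$. Hence $X_v\subseteq X_u-u$ and $u\prec v$, which proves the claim.

Applied to the tracks $(X_v,\pi_v)$, this argument shows that $\prec$ is a forest order satisfying $1)$. Every $v$ is a member of a track of $Y_v$. So $R$ is a union of at most $h|R|/\ell^4$ chains, which bounds the number of leaves and hence of segments.

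For a segment $S$ with first element $w$ and last element $v$, let $P_S$ be the part of $\pi_v$ from $w$ to $v$. It does not leave $X_w$, which gives $2)$.

Now fix $z$. For each segment $S$ with $z\in F_S$ and first element $w$, apply Lemma~\ref{lem-few} to $e_w$ and $X_w$, and assign $S$ to the resulting $Y\in\mathcal Y(z)$. We divide the segments assigned to $Y$ into classes. Let $j$ be as in the definition of homogeneity.
\begin{description}
\item[$a)$] $\rho(Y)<j$. Fewer than $\ell$ segments are assigned to $Y$, and each forms its own class.
\item[$b)$] $\rho(Y)\geq j$. Since $\rho(X_w)\leq j$, the arc $e_w$ enters a member of $\T(X_w)\cap\T(Y)$. By (\ref{eq-max}), $X_w\in\T(Y)$. So $w$ is a member of one of the at most $h$ tracks of $Y$. We form one class for each of these tracks.
\end{description}
There are at most $h^h\ell=c$ classes. The first elements of the segments in a class are pairwise comparable, so the union of the class is a chain. This gives $3)$. If $v$ is the last element of that chain, then the paths $P_S$ of the class are vertex-disjoint parts of $\pi_v$. At most one of them contains $z$, which gives $4)$.
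\end{proof}

\section{Disjoint Markings}

In this section, we compare the forests of different markings of the same mergings.

\subsection{Windows}

Suppose that several $\ell$-homogeneous markings of a non-empty set $R$ are given, where $\ell\geq\ell_0$. Put $c=h^h\ell$ and $q=2h^5c^2$. By (\ref{eq-d}),
\begin{equation}\label{eq-const}
32h^2cq=\ell_0\ell^3\leq\ell^4,\qquad h^2c\leq q/8.
\end{equation}
For each marking, cut every segment into {\em windows} of $q$ consecutive elements, with fewer than $q$ elements left over. For a window $W$ in a segment $S$, let $P_W$ be the part of $P_S$ from the first element of $W$ to the last. Each vertex lies on at most $c$ of the paths $P_W$ of any one marking.

When two markings are considered, the objects of the second one carry a prime. We call a window of the first marking {\em good} for the second if it is a union of at most $hc$ chains of $\prec'$. The proof of the following lemma ends with a rank argument of the skew Bollob\'as type; compare its use for cuts in acyclic digraphs in~\cite{HLW20}.

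\begin{lem}\label{lem-window}
At least $7|R|/8$ elements of $R$ lie in windows of the first marking that are good for the second.
\end{lem}

\begin{proof}
Call a window $W$ {\em spoiled} if some arc of $P_W$ enters one of the sets $X'_{S'}$. There are at most $2h|R|/\ell^4$ such sets. Each is entered by at most $h$ arcs in any reorientation, and each arc lies on at most $c$ paths $P_W$. So, by (\ref{eq-const}), the number of elements that are left over or lie in spoiled windows is at most
$$
\frac{2h|R|}{\ell^4}\,(1+hc)\,q\leq\frac{4h^2cq}{\ell^4}\,|R|\leq\frac{|R|}{8}.
$$
It remains to show that an unspoiled window $W$ is good.

For $v\in W$, write $X'(v)=X'_{S'}$ and $F'(v)=F'_{S'}$, where $S'$ is the segment of the second marking containing $v$. Then $v\in F'(v)$. Since $W$ is unspoiled, all elements of $W$ before $v$ lie in $X'(v)$.

Choose $v_1,v_2,\dots$ as follows. Having chosen $Z_{b-1}=\{v_1,\dots,v_{b-1}\}$, let $v_b$ be the first element $v\in W$ with $F'(v)\cap Z_{b-1}=\emptyset$, and stop if there is none. The chosen elements occur along $W$ in the order of their indices. Hence $Z:=\cl(Z_b)$ is contained in the closed set $X'(v_b)$.

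Put $F=F'(v_b)$, and work in the reorientation of the second marking. No arc goes from $F$ to $X'(v_b)\setminus F$, so every arc entering $Z\setminus F$ also enters $Z$. On the other hand, let $w$ be the first element of the segment defining $F$. The arc $e'_w$, followed by a path in $F$ from $w$ to $v_b$, starts outside $Z$ and ends in $Z$. So some arc entering $Z$ has its head in $F$. As $Z_{b-1}\subseteq Z\setminus F$, Lemma~\ref{lem-closed} gives
$$
\rho(\cl(Z_{b-1}))\leq\rho(Z\setminus F)<\rho(\cl(Z_b)).
$$
Thus at most $h$ elements are chosen. When the process stops, every $F'(v)$ with $v\in W$ contains one of them. By $3)$ of Lemma~\ref{lem-forest}, $W$ is a union of at most $hc$ chains of $\prec'$.
\end{proof}

For two disjoint markings, define the {\em level} of $v\in R$ to be $\rho(X_v\cap X'_v)\in[h]$. Lemma~\ref{lem-drop} and $1)$ of Lemma~\ref{lem-forest} immediately give the following.

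\begin{cor}\label{cor-opposite}
If two distinct mergings have the same level and are comparable in both $\prec$ and $\prec'$, then these two orders disagree on them.
\end{cor}

\subsection{Cycles with Bounded Overlap}

\begin{thm}\label{thm-cycles}
Suppose that $D$ has $N\geq dk$ mergings. Then there exist a positive integer $K$, a set $R_1$ of at least $KN/d$ mergings, and a directed cycle $C_u$ through each $u\in R_1$, such that each vertex lies on $C_u$ for at most $K$ choices of $u$.
\end{thm}

\begin{proof}
The two arcs entering each merging, taken in an arbitrary order, give two disjoint markings, both in $D$ itself. By Lemma~\ref{lem-homog}, they are $\ell$-homogeneous on a set $R$ with $|R|\geq6^{-3h}N$, where $\ell_0\leq\ell\leq d^{1/5}$.

A good window splits into at most $h^2c\leq q/8$ classes, each of which has constant level and is a chain in both orders. By Corollary~\ref{cor-opposite}, the two orders are opposite on each class. Discard the $\prec$-last element of each class. By Lemma~\ref{lem-window}, at least $3|R|/4$ elements $u$ then have a partner $v$ of the same level, in the same window $W$ of the first marking, with
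$$
u\prec v,\qquad v\prec' u.
$$
Apply the same argument to the windows of the second marking. At least $3|R|/4$ elements $u$ have a partner $v'$ of the same level, in the same window $W'$ of the second marking, with
$$
u\prec v',\qquad v'\prec' u.
$$
Let $R_1$ be the set of elements with both kinds of partner, so that $|R_1|\geq|R|/2$.

We claim that for $u\in R_1$, one of its two partners lies in $W\cap W'$. This is clear if $v=v'$. Otherwise, $v$ and $v'$ are comparable in $\prec'$, being ancestors of $u$. They are also comparable in $\prec$, since $v$ lies in the segment of $u$ and $v'$ is a descendant of $u$. By Corollary~\ref{cor-opposite}, there are two cases.
\begin{description}
\item[$1)$] $v\prec v'$ and $v'\prec' v$. Then $v'\prec' v\prec' u$, so $v\in W'$.
\item[$2)$] $v'\prec v$ and $v\prec' v'$. Then $u\prec v'\prec v$, so $v'\in W$.
\end{description}
This proves the claim.

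Follow $P_W$ from $u$ to this partner, and return to $u$ along $P'_{W'}$. The resulting closed walk contains a directed cycle $C_u$ through $u$. A vertex lies on at most $2c$ window paths, and each window path is used for at most $q$ choices of $u$. So we may take $K=2cq\leq\ell^4\leq d^{4/5}$. Finally, $d^{1/5}\geq2\cdot6^{3h}$ gives $|R_1|\geq N/d^{1/5}\geq KN/d$.
\end{proof}

\subsection{A Forbidden Structure}

\begin{thm}\label{thm-three}
No set of $dk$ or more mergings has three pairwise disjoint markings.
\end{thm}

\begin{proof}
Suppose otherwise. By Lemma~\ref{lem-homog}, we may pass to a non-empty subset on which all three markings are $\ell$-homogeneous with $\ell\geq\ell_0$. By Lemma~\ref{lem-window}, some window $W$ of the first marking is good for both of the others.

Label each element of $W$ by its chain in the second order, its chain in the third order, and its levels for the three pairs of markings. There are at most $(hc)^2h^3<q$ labels, so two elements receive the same label. They are comparable in all three orders, and two of these orders must agree on them. This contradicts Corollary~\ref{cor-opposite}.
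\end{proof}

\section{Main Results}

We now combine Theorems~\ref{thm-cycles} and~\ref{thm-three}.

\begin{thm}\label{thm-linear}
Let $\mathcal N$ be a multicast network with $k$ sinks that has a rate-$h$ system, and let $d$ be given by (\ref{eq-d}). Then
$$
\enc_h(\mathcal N)\leq d^2k+d\,B(\mathcal N).
$$
\end{thm}

\begin{proof}
Write $B=B(\mathcal N)$, and take $D$ and $\Phi$ from Lemma~\ref{lem-reduce}. Suppose that $D$ has $N\geq d^2k+dB$ mergings, and apply Theorem~\ref{thm-cycles}. The cycle $C_u$ contains an arc of $\Phi$ for at most $KB$ choices of $u$. So at least $K(N/d-B)\geq Kdk$ choices remain.

Send $1/K$ units of flow around $C_u$ for each remaining $u$. This is a circulation in $D-\Phi$ with values in $[0,1]$, and its total value on the arcs leaving mergings is at least $dk$. By integrality, there is a $\{0,1\}$-valued circulation in $D-\Phi$ with the same property. It is a union of arc-disjoint directed cycles, passing through a set $R$ of at least $dk$ mergings.

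Reversing these cycles gives an admissible reorientation $D'$. For each $v\in R$, the link that leaves $v$ in $D$ enters $v$ in $D'$. These links form a marking of $R$ in $D'$, and the arcs entering the mergings of $R$ in $D$ form two more. The three markings are pairwise disjoint, contrary to Theorem~\ref{thm-three}.
\end{proof}

Reversing one cycle at a time gives a polynomial bound. The labels in the following proof are a cut version of the count by path pairs and alternating sequences in~\cite{XSH12}. The reduction to triples of sinks extends the reduction to pairs in~\cite{LSB06}.

\begin{thm}\label{thm-poly}
Let $\mathcal N$ be a multicast network with $k$ sinks that has a rate-$h$ system, and write $B=B(\mathcal N)$. Then
$$
\enc_h(\mathcal N)\leq h^3\binom k3+h(h+B)^2\binom k2 .
$$
In particular, $\enc_h(\mathcal N)\leq h^3\binom{k+1}{3}$ if $\mathcal N$ is undirected.
\end{thm}

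\begin{proof}
Take $D$ and $\Phi$ from Lemma~\ref{lem-reduce}. For each $j$, fix a maximal chain in $\T(\{t_j\})$. It runs from $\{t_j\}$ to $U$. For a merging $v$, let $X^j_v$ be the smallest set of this chain that contains $v$, and let $X^-$ be the preceding set.

Call a link $vp$ {\em $j$-forced at $v$} if some $X\in\T(\{t_j\})$ contains $v$ but not $p$. In this case,
\begin{equation}\label{eq-forced}
p\notin X^j_v\quad\text{and}\quad X^-=X^j_v-v.
\end{equation}
Indeed, $\delta(X,X^-)=0$ gives $p\notin X^-$. The maximality of the chain gives $X^j_v=X^-\cup(X\cap X^j_v)$, so $p\notin X^j_v$. Then (\ref{eq-rho}) gives $\rho(X^j_v-v)\leq h$. Hence $X^j_v-v\in\T(\{t_j\})$, and by maximality this set is $X^-$. Moreover, at most one link is $j$-forced at $v$, since two would give $\rho(X^j_v-v)<h$.

Since $D$ is reduced, each arc entering a merging is forced there for some sink. We count two kinds of mergings.
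\begin{description}
\item[$1)$] Mergings on a directed cycle avoiding $\Phi$. Reversing such a cycle shows that the leaving arc is also forced. So the three links are forced for three different sinks $t_i,t_j,t_l$. Fix these sinks, and label $v$ by
$$
\bigl(\rho(X^i_v\cap X^j_v),\ \rho(X^i_v\cap X^l_v),\ \rho(X^j_v\cap X^l_v)\bigr)\in[h]^3 .
$$
By (\ref{eq-forced}), each of the three chains orders these mergings strictly. Any two mergings are ordered in the same way by two of the chains, so their labels differ by Lemma~\ref{lem-drop}. This kind therefore contributes at most $h^3\binom k3$ mergings.

\item[$2)$] The other mergings. Fix the two sinks $t_i,t_j$ for which the entering arcs are forced, and fix $h$ arc-disjoint paths to each. These paths contain the respective forced arcs. Deleting $\Phi$ cuts each of the two families into at most $h+B$ subpaths. Label $v$ by the two subpaths through it and by $\rho(X^i_v\cap X^j_v)$.

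Suppose that $u$ and $v$ share both subpaths. They occur in the same order on both, since neither lies on a cycle avoiding $\Phi$. Say $u$ comes first. The path to $t_i$ enters $X^i_v$ only once, at $v$, so $u\notin X^i_v$ and $X^i_v\subseteq X^i_u-u$. The same holds for $j$, so the labels differ by Lemma~\ref{lem-drop}. This kind contributes at most $h(h+B)^2\binom k2$ mergings.
\end{description}
Adding the two counts proves the theorem.
\end{proof}

For the lower bounds, we use two constructions of the kind given in~\cite{LSB06}. We check that the first one remains valid when its links are undirected.

\begin{exam}\label{exam-triangle}
Let $\Delta$ have nodes $x_{i,j}$ for $1\leq i\leq j\leq h$. For each $i<j$, add a node $y_{i,j}$ joined to $x_{i,j-1}$, $x_{i+1,j}$ and $x_{i,j}$. Take copies $\Delta_1,\dots,\Delta_{k-1}$, and join $s$ to all the $x_{i,i}$ of $\Delta_1$. Join all the $x_{1,j}$ of $\Delta_m$ to $t_m$. Join each $x_{i,h}$ of $\Delta_m$ to $x_{i,i}$ of $\Delta_{m+1}$, or to $t_k$ if $m=k-1$. All links are undirected. A rate-$h$ system is obtained by crossing a copy with $i$ constant, and by reaching $t_m$ within $\Delta_m$ with $j$ constant.

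The links at $s$, those at any one sink, and those between two consecutive copies form cuts of size $h$. So every rate-$h$ system directs them away from $s$.

Now fix $m$ and $a<h$. Consider the set consisting of $t_m$ and the nodes of $\Delta_m$ with $i\leq a$. It can be entered only by $a$ input links of $\Delta_m$ and by the $h-a$ links $x_{a+1,j}y_{a,j}$. So $\mathbf P_{t_m}$ uses all of these links inwards. Likewise, consider the nodes of $\Delta_m$ with $j>a$, together with all later copies and sinks. This set can be entered only by $h-a$ input links and by the $a$ links $x_{i,a}y_{i,a+1}$, so $\mathbf P_{t_k}$ uses all of them inwards.

Hence every $y_{i,j}$ is entered by two links and must be left by the third. This gives $\binom h2(k-1)$ encoding nodes. The same holds for the acyclic network obtained by directing the links as they are used.
\end{exam}

\begin{exam}\label{exam-ladder}
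Take pairwise vertex-disjoint arcs $a_1,\dots,a_{2B+1}$, and arcs $[s,x]$, $[s,y]$, $[x,t_2]$, $[y,t_1]$. Add arcs to form a path from $x$ to $t_1$ through $a_1,\dots,a_{2B+1}$, and a path from $y$ to $t_2$ through the same arcs in the reverse order. Add $h-2$ direct arcs from $s$ to each of $t_1,t_2$, and $h$ direct arcs to each other sink. Deleting $a_2,a_4,\dots,a_{2B}$ makes this network acyclic.

Every arc entering $t_1$ must be used by $\mathbf P_{t_1}$. One trail is $[s,y,t_1]$, so the trail arriving from $a_{2B+1}$ starts with $[s,x]$. It cannot repeat an arc, so it follows the first path. Symmetrically, $\mathbf P_{t_2}$ follows the second path. So the tails of all the $a_i$ are encoding nodes.
\end{exam}

Theorem~\ref{thm-linear} and these two examples give the following.

\begin{cor}\label{cor-tight}
Fix $h\geq2$, and consider networks with $k\geq2$ sinks that have a rate-$h$ system. The maximum of $\enc_h$ over undirected networks is $\Theta(k)$. Its maximum over directed networks with a feedback arc set of size at most $B$ is $\Theta(k+B)$. The implied constants depend only on $h$.
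\end{cor}

\section{Conclusions and Future Work}

At every fixed rate, the worst-case encoding complexity of multicast has order $k$ in undirected networks and order $k+B$ in directed networks with $B$ feedback arcs. In undirected networks, it is also polynomial in $h$ and $k$ jointly. The dependence on $h$ is not determined here. In particular, we do not know whether the constant $d$ in Theorem~\ref{thm-linear} can be replaced by a polynomial in $h$. Even for undirected networks with two sinks, our bounds leave a gap between $\binom h2$ and $h^3$.

\end{document}
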